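# Compartment Models with Error Bounds for Biosensor Arrays in Fluid Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow of target molecules over an array of separated surface biosensors is described by an advection–diffusion equation coupled to chemical kinetics on the wall. This paper reduces it to explicit systems of ordinary differential equations and bounds the error in the sensor responses. The small parameter δ is proportional to the cube root of the diffusion constant. For polynomial kinetics satisfying natural conservation, boundedness and sign conditions, O(log(1/δ)) compartments per sensor give error O(δ), at fixed Damköhler number and over any fixed multiple of the binding time. If the kinetics are also affine in the target concentration, an explicit correction lowers the error to O(δ²) at positive times. For cooperative kinetics of given capacity, such as Langmuir binding, a second model with n compartments per sensor has error O(δ + n^{-1/2}), uniformly in time and in the reaction rates. The geometric depletion model of Abolfath-Beygi and Krishnamurthy is shown, by a two-sensor example, to have an error that need not tend to zero.

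## 1. Introduction

To estimate a concentration from an array of biosensors, one needs a forward model that is cheap to solve and has a known error. Two features make such a model hard to justify. First, the velocity vanishes on the sensing surface, so the limit of small diffusion constant γ is singular exactly where the measurements are taken. Second, every sensor lies in the depleted wake of those upstream.

Abolfath-Beygi and Krishnamurthy [1] replaced the partial differential equation (PDE) by ordinary differential equations (ODEs), with one two-compartment block per sensor. The concentration supplied to successive blocks decreases geometrically. Their main theorem assumes that the PDE solution is increasing and concave in time. It asserts that the ODEs hold with residual $O(\gamma^{4/3})$ on an unspecified time interval. In terms of the relative boundary-layer thickness $\delta\propto\gamma^{1/3}$, this is a relative residual $O(\delta^2)$.

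The results below replace that theorem. They bound the error of the solution over the binding transient, and they assume nothing about the unknown solution.

1. Theorem 3.1 treats polynomial kinetics under conservation, boundedness and sign conditions. The scaled kinetics and the scaled time horizon are arbitrary but fixed. A model with $n$ compartments per sensor has error $O(\delta+e^{-cn})$. If the kinetics are affine in the target concentration, a corrected model has error $O(\delta^2/(t+\delta)+e^{-cn})$. This covers the ion channel biosensor of [1].
2. Theorem 3.2 treats cooperative kinetics. A power-law recursion replaces the geometric one and gives error $O(\delta+n^{-1/2})$ for all times. The constant depends on the chemistry only through the binding capacity. The theorem therefore applies as $\gamma\to0$ with the physical chemistry fixed.
3. Proposition 3.3 shows why the model has to change. For fixed affine chemistry initially at equilibrium, the conclusion of the theorem in [1] fails on every time interval independent of γ. On the binding time scale, its model can have an error of order one.

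Non-cooperative kinetics with unbounded Damköhler number are not covered by either theorem.

The leading-order boundary layer is due to Lévêque [2]. Edwards [3] used it to derive an integro-differential equation for surface binding, which appears below as (3.2). That theory was extended to arrays in [4, 5] and to multi-component reactions in [6]. These works use formal asymptotics, and their ODE reductions require a small Damköhler number. Steady corrections to Lévêque's solution go back to Newman [7]; see [8] for recent work on finite wall bands. Rigorous estimates exist for other reductions, such as a shrinking cylinder with a nonlinear wall flux [9]. The contribution here is the error analysis against the full unsteady PDE, including axial diffusion, together with the complete first correction and the uniform estimate. No earlier proof of such bounds for this problem is known to the author.

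Several tools are borrowed. These are polynomials in fractional powers [10], Grünwald–Letnikov weights [11], the Doss–Sussmann change of variables [12], and Kuznetsov's doubling of variables [13], which was applied to fractional equations in [14].

Section 2 gives the PDE model, and Section 3 gives the compartment models and the main results. Sections 4 and 5 apply them to least squares estimation and to the ion channel biosensor. The longer proofs are in the appendices.

## 2. PDE model for the fluid flow

The model is that of [1]. The chamber has height $h$, each of the $N$ sensors has length $L$, and the velocity is $4\bar v(z/h)(1-z/h)$. The target concentration $A$ diffuses with constant γ. On a sensor, $\gamma A_z=R(A,u)$ and $u_t=G(A,u)$, where $u\in\mathbb R^m$ lists the surface concentrations.

Put
$$\delta=\Big(\frac{\gamma L}{4\bar vh^2}\Big)^{1/3},\qquad \nu=\frac{h^2}{L^2}.$$
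Measure $y$, $z$ and $t$ in units of $L$, $\delta h$ and $\delta h^2/\gamma$. Divide $u$ by $h$, and multiply $R$ and $G$ by $\delta h/\gamma$. The size of the scaled $\partial_AR$ is the Damköhler number. Throughout, $0<\delta\le1/4$.

**Fluid flow dynamics.** In $\Omega=(0,l)\times(0,1/\delta)$,
$$\mathcal LA:=\delta A_t+vA_y-A_{zz}-\nu\delta^2A_{yy}=0,\qquad v=z(1-\delta z).\tag{2.1}$$
Initially $A=0$. The boundary conditions are $A=A^*>0$ at the inlet $y=0$, $A_y=0$ at the outlet $y=l$, and $A_z=0$ on the ceiling.

**Chemical dynamics.** Sensor $i$ occupies $\Sigma_i=(y_i,y_i+1)$. The closures of these intervals are disjoint and lie in $(0,l)$, with $y_1<\dots<y_N$. Let Σ be their union and χ its indicator function. On the floor $z=0$,
$$A_z=\chi R(A,u),\qquad u_t=G(A,u)\ \text{ on }\Sigma,\qquad u(0)=u_0.\tag{2.2}$$
The word *geometry* refers to $N,l,\nu$ and the $y_i$.

**Measurement equation.** Sensor $i$ reports $F(\bar u_i(t))$ plus noise, where $\bar u_i=\int_{\Sigma_i}u\,dy$ and $F$ is locally Lipschitz.

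Each result uses some of the following assumptions.

1. $G$ is a polynomial, and $R=\mu\cdot G$ for a constant vector μ.
2. A compact set $\mathcal U\ni u_0$ is forward invariant under $u'=G(a(t),u)$ for every bounded measurable $a\ge0$. Moreover, $R(0,u)\le0\le\partial_aR(a,u)$ for $a\ge0$ and $u\in\mathcal U$.
3. $G(a,u)=G_0(u)+aG_1(u)$.
4. (Cooperative kinetics.) $G$ is $C^1$, $R=\sum_kG^k$ is the sum of its components, and $u_0=0$. For some $u^*\ge0$, $G(0,0)=G(A^*,u^*)=0$. On $[0,A^*]\times[0,u^*]$,
$$\partial_aG^k\ge0,\qquad \partial_{u^r}G^k\ge0\ \ (r\ne k),\qquad \partial_{u^r}R\le0.$$

In (1), μ counts the target molecules contained in each species. Assumption (2) says that the surface material is finite, that the surface cannot take target from pure buffer, and that uptake increases with concentration. Assumption (3) holds for mass action when each reaction involves at most one free target molecule. Assumption (4) includes any mixture of Langmuir sites.

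**Lemma 2.1.** *Under (1) and (2), problem (2.1)–(2.2) has a unique bounded weak solution. It satisfies $u\in\mathcal U$ and $0\le A\le\bar A$, with $\bar A$ independent of δ and $t$. Under (4), the same holds with $\mathcal U=[0,u^*]$ and $\bar A=A^*$.*

*Proof.* See Appendix A. ∎

## 3. Multi-compartment model approximation

### 3.1. Review of the geometric model

The model of [1] builds on the two-compartment model of [15]. In scaled variables it reads
$$\beta\delta\,\bar a_i'=\frac{\alpha^{i-1}A^*-\bar a_i}{\beta}-R(\bar a_i,\bar u_i),\qquad \bar u_i'=G(\bar a_i,\bar u_i),\tag{3.1}$$
where $\beta=4^{1/3}/1.464$ and $\alpha=1-6\delta^2/\beta$. Block $i$ starts from $(0,u_0)$ at time $t_i=4\delta^2(y_i+1)$. The variable $\bar a_i$ represents the mean concentration in an inner compartment of physical height $h_0=\beta\delta h$.

### 3.2. A second-order model

Define
$$I^sf(y)=\frac1{\Gamma(s)}\int_0^y(y-y')^{s-1}f(y')\,dy',\qquad c_0=\frac{\Gamma(1/3)}{3^{1/3}\Gamma(2/3)},\qquad c_1=\frac{3^{2/3}c_0}2 .$$
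Functions on Σ are extended by zero before $I^s$ is applied. The leading-order system on Σ is
$$a+c_0I^{1/3}R(a,U)=A^*,\qquad U_t=G(a,U),\qquad U(0)=u_0.\tag{3.2}$$
Under (3), define a correction $V$ by the linear system
$$\begin{aligned}
&w+c_0I^{1/3}(\mu\cdot V)=-c_1A^*y^{2/3}-\tfrac15c_0^2\,I^{2/3}\big(\mu\cdot(U-u_0)\big)+I^1R(a,U),\\
&V=Y+wG_1(U),\qquad Y_t=D_uG(a,U)V-w\,\partial_tG_1(U),\qquad Y(0)=0.
\end{aligned}\tag{3.3}$$
The three forcing terms describe the arrival delay, the curvature of the velocity profile, and storage in the boundary layer.

Let $x_j,\omega_j$, for $1\le j\le n$, be the Gauss nodes and weights of the measure $3x^2dx$ on $(0,1)$. Place compartment $(i,j)$ at $y_{ij}=y_i+x_j^3$. Let $\ell_{ij}$ be the corresponding Lagrange polynomial in $(y-y_i)^{1/3}$ on $\Sigma_i$, and zero elsewhere.

The **$n$-compartment model** is obtained from (3.2)–(3.3) by replacing each function by a vector of nodal values, and $I^s$ by the matrix
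$$(I_n^s)_{ij,kr}=\frac1{\omega_j}\int_\Sigma\ell_{ij}\,I^s\ell_{kr}\,dy.\tag{3.4}$$
Its outputs are $\bar U_i^n=\sum_j\omega_jU_{ij}$ and $\bar V_i^n=\sum_j\omega_jV_{ij}$.

The model does not contain δ. Under (3), its algebraic equations are linear in $a$ and $w$, and eliminating these leaves $2mnN$ ODEs. For $N=n=1$, the leading-order part is the effective rate constant equation used in [6].

**Theorem 3.1.** *Assume (1) and (2), and fix $T>0$. There are $C,c,n_0>0$, depending only on $T$, $A^*$, the geometry and the scaled kinetics, with the following properties for $n\ge n_0$ and every sensor $i$.*

*(i) The $n$-compartment form of (3.2) has a solution on $[0,T]$ such that*
$$|\bar u_i(t)-\bar U_i^n(t)|\le C(\delta+e^{-cn}),\qquad 0\le t\le T.$$

*(ii) If (3) also holds, then*
$$|\bar u_i(t)-\bar U_i^n(t)-\delta\bar V_i^n(t)|\le C\Big(\frac{\delta^2}{t+\delta}+e^{-cn}\Big),\qquad 0\le t\le T.$$
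*The integral of the left side over $[0,T]$ is at most $C(\delta^2+e^{-cn})$.*

*Proof.* See Appendix B. ∎

Thus $O(\log(1/\delta))$ compartments per sensor attain the order $\delta^2$ sought in [1], now as an error of the responses. The interval $[0,T]$ has physical length of order $\gamma^{-2/3}$.

### 3.3. A model uniform in time and in the reaction rates

Write $(1-X)^{1/3}=1-\sum_{k\ge1}b_kX^k$, so that
$$b_k=\frac{\Gamma(k-1/3)}{3\Gamma(2/3)\,k!}>0,\qquad \sum_kb_k=1,\qquad b_k\asymp k^{-4/3}.$$
For $j\in\mathbb Z$, put $\chi_j=1$ if $j/n$ lies in some $[y_i,y_i+1)$, and $\chi_j=0$ otherwise. Set $a_j=A^*$ for $j/n<y_1$. For the remaining $j$, solve
$$A_j=\sum_{k\ge1}b_ka_{j-k},\qquad \frac{n^{1/3}}{c_0}(A_j-a_j)=\chi_jR(a_j,U_j),\qquad U_j'=G(a_j,U_j),\quad U_j(0)=0.\tag{3.5}$$
The variable $U_j$ is needed only where $\chi_j=1$. Each cell is a quasi-steady two-compartment block, whose outer concentration $A_j$ is a power-law average of the wall concentrations upstream. Let $\tilde U_i^n$ be the mean of $U_j$ over the $n$ cells of sensor $i$.

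**Theorem 3.2.** *Assume (4). For every $n\ge1$, system (3.5) has a unique global solution with values in $[0,A^*]\times[0,u^*]$, and*
$$\sup_{t\ge0}|\bar u_i(t)-\tilde U_i^n(t)|_1\le C\,(A^*+|u^*|_1)\,(\delta+n^{-1/2}).$$
*Here $|\cdot|_1$ is the $\ell^1$ norm, and $C$ depends only on the geometry.*

*Proof.* See Appendix C. ∎

Letting $\gamma\to0$ with fixed physical chemistry multiplies the scaled $G$ by a factor of order $\delta^{-2}$ and leaves $u^*$ unchanged. Theorem 3.2 therefore holds uniformly in that limit.

The order δ is optimal in Theorems 3.1(i) and 3.2. Indeed, $G=k(a(1-u)-u)$ with $u_0=0$ satisfies (1)–(4). For small $k>0$, (3.3) gives $V(0,y)=-kc_1A^*y^{2/3}+O(k^2)$. Hence $\int_{\Sigma_i}V(t,y)\,dy\ne0$ for small $t>0$. Letting $n\to\infty$ in Theorem 3.1(ii) shows that no model independent of δ has error $o(\delta)$.

### 3.4. Failure of the geometric model

**Proposition 3.3.** *(a) Fix physical kinetics satisfying (1)–(3) and $G(0,u_0)=0$, and fix a physical time $t^*$. As $\gamma\to0$, both $|u-u_0|$ and the concentration in the inner compartments are $O(\exp(-c\gamma^{-1/2}))$ up to time $t^*$. Consequently, the inner-compartment equation of [1] cannot hold with residual $O(\gamma^{4/3})$ on any physical time interval independent of γ.*

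*(b) Take $N=2$, $y_1=1$, $y_2=3$, $l=5$, $u_0=0$, and scaled kinetics $R=G=k(a-u)$. There is $c>0$ such that, for all small δ and all $k\ge1$, the response given by (3.1) differs from the true response by at least $cA^*$ on some sensor at some time.*

*Proof.* See Appendix D. ∎

The recursion of [1] spreads the depletion across the whole channel, where it is $O(\delta^2)$. In fact the depletion stays in the boundary layer, where it is of order one.

## 4. Error of the least squares estimator

Fix $r$ sampling times in $(0,T]$. Suppose that each of the $Nr$ responses is measured $S$ times, with independent centered errors of variance $\sigma^2$. Let $\mathbf g(x)\in\mathbb R^{Nr}$ list the values $F(\bar U_i^n+\delta\bar V_i^n)$ computed with inlet concentration $x$.

**Corollary 4.1.** *Assume (1)–(3) and $n\ge n_0$. Suppose that, on a compact interval containing $A^*$, the map $\mathbf g$ is defined and continuous and satisfies $|\mathbf g(x)-\mathbf g(A^*)|\ge s|x-A^*|$ with $s>0$. Then a least squares estimator $\hat A$ over this interval satisfies*
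$$\big(\mathbb E|\hat A-A^*|^2\big)^{1/2}\le\frac2s\Big(\sigma\sqrt{Nr/S}+C(\delta^2+e^{-cn})\Big),$$
*where $C$ now also depends on $F$ and the sampling times.*

*Proof.* Let $\mathbf m$ be the vector of averaged measurements. Since $\hat A$ minimizes $|\mathbf m-\mathbf g(x)|$, we have $s|\hat A-A^*|\le2|\mathbf m-\mathbf g(A^*)|$. Split the right side into noise and model error, and apply Theorem 3.1(ii). ∎

## 5. Case study: ion channel biosensor

The biosensor in [1] has target $a$ and the mass-action reactions
$$a+b\rightleftharpoons w,\quad a+c\rightleftharpoons x,\quad w+c\rightleftharpoons y,\quad x+b\rightleftharpoons y,$$
$$c+s\rightleftharpoons d,\quad a+d\rightleftharpoons z,\quad x+s\rightleftharpoons z.$$
In this section, capitals denote concentrations, and $f_j,r_j$ are the forward and backward rate constants. The adsorption rate is
$$R=A(f_1B+f_2C+f_6D)-(r_1W+r_2X+r_6Z)=(W+X+Y+Z)_t.$$
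This gives (1) and the sign conditions in (2), and (3) is clear from the reactions. The reactions preserve nonnegativity and the three totals
$$B+W+Y,\qquad C+D+X+Y+Z,\qquad S+D+Z.$$
Every surface species occurs in one of these totals, so they define a compact invariant set. Both parts of Theorem 3.1 therefore apply, for any fixed scaled rate constants and any $A^*$. Assumption (4) does not cover this network, and no uniformity in its Damköhler number is claimed.

For the chamber of [1], flow rates of 10 and 100 µL/min give $\delta\approx0.16$ and $\delta\approx0.07$. The constants in the theorems have not been evaluated numerically.

## Appendix A. Proof of Lemma 2.1 and a weighted stability estimate

We use repeatedly that $v$ is at least half the distance to the nearer wall.

**A barrier.** Choose a smooth $\Phi_0(z)\ge0$, bounded in $C^2$ uniformly in δ. Let it equal $1-z-z^2/2$ within distance $1/2$ of the floor, and $1-(1/\delta-z)^2/2$ within distance $1/2$ of the ceiling. For a large constant $C_0$, the function $\Phi=C_0y+\Phi_0$ satisfies
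$$0\le\Phi\le C,\quad \mathcal L\Phi\ge1,\quad \Phi_y>0,\quad \Phi_z|_{z=0}=-1,\quad \Phi_z|_{z=1/\delta}=0.\tag{A.1}$$

**Proof of Lemma 2.1.** Let π be the projection onto $[0,\bar A]$. Given an input $a(t)$, solve $u'=G(\pi a,u)$ with $u(0)=u_0$, and put $\mathcal R[a]=R(\pi a,u)$. Then $u\in\mathcal U$ and
$$|\mathcal R[a]-\mathcal R[\tilde a]|(t)\le C|a-\tilde a|(t)+C\int_0^t|a-\tilde a|.\tag{A.2}$$
Fix δ. By the energy and trace inequalities, the linear map from floor flux to floor trace has arbitrarily small norm in $L^2(e^{-\omega t}dt\,dy)$ for large ω. The contraction principle therefore solves the problem with flux $\chi\mathcal R[A]$. The same estimate gives uniqueness of bounded solutions.

Since $\mathcal R[A]\le0$ where $A\le0$, testing with the negative part gives $A\ge0$. Also $\mathcal R\ge-\bar p$, where $\bar p=\max_{\mathcal U}|R(0,u)|$. Hence $A\le A^*+\bar p\,\Phi$, and a large $\bar A$ makes π inactive.

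Under (4), the box $[0,u^*]$ is invariant for inputs in $[0,A^*]$, and $R(0,u)\le0\le R(A^*,u)$ on it. Take $\bar A=A^*$ and test also with $(A-A^*)_+$. ∎

**A weight.** Fix $\kappa\ge1$. Let $\omega(z)$ be piecewise linear, with values $\kappa,2\kappa,2\kappa,-1,0$ at
$$z=0,\quad \frac1{5\kappa},\quad \frac1\delta-1,\quad \frac1\delta-\frac12,\quad \frac1\delta.$$
Put $g=\exp(-\int_0^z\omega)$, so that $g''/g=\omega^2-\omega'$. This is at most $-1$ on the first and last intervals. Between them it is at most $10\kappa^2$, and there $v\ge1/(10\kappa)$. Thus $g''\le(\lambda v-1)g$ for $\lambda=110\kappa^3$.

Set
$$\theta=e^{-\lambda y}(l-y)^2,\qquad \varphi=\theta g.$$
Then $-v\varphi_y-\varphi_{zz}\ge\varphi$ and $g\le Ce^{-z}$, and θ is bounded below on Σ.

Let $\psi=\varphi\rho(y)$ with $\rho\ge0$ smooth. Let $J$ be convex, with bounded $J'$ and $J''$. Suppose that either $J(E)=J'(E)=0$ at the inlet, or ρ vanishes near the inlet. Testing the equation for $E$ with $J'(E)\psi$ and discarding the $J''$ terms gives
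$$\begin{aligned}
\delta\frac d{dt}\int_\Omega J(E)\psi&+\int_\Omega J(E)(-v\psi_y-\psi_{zz}-\nu\delta^2\psi_{yy})+\int_{\rm floor}\big(\kappa J(E)+E_zJ'(E)\big)\psi\\
&\le\int_\Omega(\mathcal LE)J'(E)\psi+\int_{\rm ceiling}E_zJ'(E)\psi.
\end{aligned}\tag{A.3}$$
There is no outlet term, because $\psi=\psi_y=0$ there.

Write $\|f\|_\Omega=\int_\Omega|f|e^{-z}$.

**Lemma A.1.** *Suppose that $|E|\le\varepsilon$ at the inlet, and that*
$$\delta\|E(0)\|_\Omega+\int_0^T\Big(\int_\Omega|\mathcal LE|\varphi+\delta^2\|E\|_\Omega+e^{-1/\delta}\int_{\rm ceiling}|E_z|\Big)dt\le\varepsilon,$$
$$\int_0^T\!\!\int_{\rm floor}\theta|E_z|\le\frac\kappa2\int_0^T\!\!\int_{\rm floor}\theta|E|+\varepsilon.$$
*Then $\int_0^T\big(\int_{\rm floor}\theta|E|+\int_\Omega\varphi|E|\big)dt\le C\varepsilon$, with $C$ depending only on κ, $T$ and the geometry.*

*Proof.* In (A.3), take $\rho=1$, let $J$ approximate $(|\cdot|-\varepsilon)_+$, and integrate in time. The term with $\varphi_{yy}$ is at most $C\delta^2\|E\|_\Omega$. The floor flux is absorbed by the term containing κ. ∎

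## Appendix B. Proof of Theorem 3.1

Write $K=c_0I^{1/3}$. We first compare the PDE with (3.2)–(3.3), and then discretize.

### B.1. Existence and analyticity for the limit system

By (A.2), $a=A^*-K(\chi\mathcal R[a])$ is a Volterra equation in $y$, with values in $C[0,T]$ and a globally Lipschitz nonlinearity. It has a unique continuous solution, and $a\le A^*+\bar p\,K1$. Enlarge $\bar A$ to exceed this bound.

To prove $a\ge0$, fix $t$ and write $\chi\mathcal R[a]=qa-p$, where $p\ge0$ and $0\le q<\bar q$ for a constant $\bar q$. Then
$$a=(1+\bar qK)^{-1}\big[A^*+K((\bar q-q)a+p)\big].$$
The function $(1+\bar qK)^{-1}1$ is the Mittag-Leffler function $E_{1/3}(-\bar qc_0y^{1/3})$. It is positive and decreasing, because $E_{1/3}(-x)$ is completely monotone [16]. Minus its derivative is the kernel of $\bar q(1+\bar qK)^{-1}K$. Every term of the convergent Volterra series for $a$ is therefore nonnegative. So π is inactive, and (3.2) is solved.

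The operator $1+K\partial_aR$ is invertible on $C(\bar\Sigma)$, so $a$ is locally an analytic function of $U\in C(\bar\Sigma)$. Hence $a$ and $U$ are smooth in $t$ with values in $C(\bar\Sigma)$. The same operator eliminates $w$ from (3.3), leaving a linear ODE for $Y$.

Let $\mathcal O$ be the algebra of functions $f$ for which each map $x\mapsto f(\cdot,y_i+x^3)\in C^3[0,T]$ extends holomorphically to a neighborhood of $[0,1]$. On $\Sigma_i$, the contribution of upstream sensors to $I^sf$ is analytic in $y$, because the gaps are positive. The contribution of sensor $i$ is
$$\frac{x^{3s}}{\Gamma(s)}\int_0^1(1-\eta)^{s-1}f(t,y_i+x^3\eta)\,d\eta.\tag{B.1}$$
Thus $I^{1/3}$, $I^{2/3}$ and $I^1$ preserve $\mathcal O$.

We claim that $a,U,w,Y\in\mathcal O$. Assume this on the sensors upstream of $i$, and put
$$Z_x(t,\eta)=(a,U,w,Y)(t,y_i+x^3\eta).$$
The map $x\mapsto Z_x$ is continuous from $[0,1]$ into the Banach algebra $C^3([0,T];C[0,1])$, componentwise. Write the ODEs in integral form. By (B.1), $Z_x$ solves an equation that is polynomial in $Z$ and analytic in $x$.

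The derivative of this equation in $Z$ is block triangular, with blocks for $(a,U)$ and $(w,Y)$. Each diagonal block is inverted by solving a second-kind Volterra equation in η and then a linear ODE in $t$. By the analytic implicit function theorem, $Z_x$ is analytic near every $x\in[0,1]$. Setting $\eta=1$ proves the claim.

In particular, the zero extensions of these functions belong to $C^3([0,T];BV)$.

### B.2. Extension into the fluid

Let $\rho_\eta(y)=\eta^{-1}\rho(y/\eta)$ be a nonnegative mollifier supported in $(0,\eta)$, and put $f^\eta=\rho_\eta*f$. All convolutions are in $y$.

**Lemma B.1.** *There is a linear operator $\mathcal E$, commuting with $\partial_t$, with the following properties. Let $M$ be supported in $\bar\Sigma$ and bounded in $C^2([0,T];BV)$ uniformly in δ. Then, uniformly in $t$,*
$$\|\mathcal EM\|_\Omega\le C(\|M\|_{BV}+\delta\|M_t\|_{BV}),\qquad \|\mathcal L\mathcal EM\|_\Omega\le C\delta^2.$$
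*On the floor, with errors measured in $L^1(0,l)$,*
$$\partial_z\mathcal EM=-M+O(\delta^2),\qquad \mathcal EM=KM+\delta\big(\tfrac15c_0^2I^{2/3}M-I^1M_t\big)+O(\delta^2).$$
*At the inlet, $|\mathcal EM|\le C\delta^2$. On the ceiling, $|\partial_z\mathcal EM|$ is bounded by a fixed power of $1/\delta$.*

*Proof.* **The boundary-layer kernels.** Put $\mathcal L_0=z\partial_y-\partial_z^2$ and $\mathcal A=-\mathrm{Ai}/\mathrm{Ai}'(0)$, so that $\mathcal A(0)=c_0$ and $\mathcal A'(0)=-1$. Define kernels supported in $y\ge0$ by their Laplace transforms, with $\zeta=p^{1/3}z$:
$$\hat P=p^{-1/3}\mathcal A(\zeta),\qquad \hat P_1=-p^{-1}\mathcal A'(\zeta),\qquad \hat P_2=\tfrac15p^{-2/3}\big((\zeta+c_0)\mathcal A(\zeta)-\zeta^2\mathcal A'(\zeta)\big).$$
Airy's equation gives
$$\mathcal L_0P=0,\qquad \mathcal L_0P_1=P,\qquad \mathcal L_0P_2=z^2P_y.$$
At $z=0$, the three transforms equal $c_0p^{-1/3}$, $p^{-1}$ and $c_0^2p^{-2/3}/5$. Their $z$-derivatives there are $-1$, $0$ and $0$. Explicitly,
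$$P=\frac{c_0}{\Gamma(1/3)}y^{-2/3}e^{-z^3/(9y)},\qquad P_1=-I^1P_z,\qquad 5P_2=zP+KP-z^2P_z.$$
It follows that
$$\int_0^l(|P|+|P_1|+|P_2|)\,dy\le C(1+z),\qquad \int_0^lz^2|P_y|\,dy\le C.\tag{B.2}$$

**Axial diffusion.** Since $M$ jumps at the sensor edges, we treat axial diffusion exactly. Put $f=M^{\delta^2}$. We construct $B$ with
$$(\mathcal L_0-\nu\delta^2\partial_y^2)(P*f+B)=0,\qquad B_z|_{z=0}=0.\tag{B.3}$$
For $\tau\ge0$, let $h_\tau$ solve
$$-h_\tau''+(i\zeta+\tau)h_\tau=i^{2/3}\mathcal A(i^{1/3}\zeta)\quad(\zeta>0),\qquad h_\tau'(0)=0.$$
After multiplication by $e^{-i\pi/4}$, the associated form has real part at least $c(\|h'\|_2^2+\|(1+\tau+\zeta)^{1/2}h\|_2^2)$. This bound survives conjugation by $e^{c'\zeta}$ for small $c'>0$. The Lax–Milgram theorem gives, in the exponentially weighted $L^2$ norm,
$$(1+\tau)\|h_\tau\|+(1+\tau)^{1/2}\|h_\tau'\|\le C.\tag{B.4}$$
The derivative $\partial_\tau h_\tau$ solves the same equation with right side $-h_\tau$. The equation also bounds $h_\tau''$, uniformly in τ, with a slightly smaller weight. Hence
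$$|h_\tau|\le C(1+\tau)^{-3/4},\qquad |\partial_\tau h_\tau|\le C(1+\tau)^{-7/4},\qquad |h_\tau'(\zeta)|\le Ce^{-c\zeta}.\tag{B.5}$$
At $\tau=0$ the solution is $-\mathcal A'(i^{1/3}\zeta)$, which equals $1$ at $\zeta=0$.

For $\xi>0$, put $m_z(\xi)=h_\tau(\xi^{1/3}z)$ with $\tau=\nu\delta^2\xi^{4/3}$, and set $m_z(-\xi)=\overline{m_z(\xi)}$. Since $m_z(0+)=1$, this function is continuous. Define $B$ by applying the Fourier multiplier $\nu\delta^2m_z$ to $f_y$. Substitution verifies (B.3).

Using $\|f_y\|_{L^1}\le\|M\|_{BV}$, we obtain three estimates.

- By (B.5), $m_0$ is a dilation of a fixed function in $H^1(\mathbb R)$. Its kernel has bounded $L^1$ norm, so $\|B(\cdot,0)\|_{L^1}\le C\delta^2$.
- By (B.5), $m_z$ vanishes at infinity and has total variation bounded uniformly in $z$ and δ. Its kernel is therefore at most $C/|y|$. Since $f$ is supported in $y\ge y_1>0$, we get $|B|\le C\delta^2$ at the inlet.
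- By (B.4) and Plancherel's theorem on the half-plane,
$$\|B\|_2^2\le C\delta^4\int_0^\infty\frac{\xi^{-1/3}\,d\xi}{(1+\nu\delta^2\xi^{4/3})^2}\le C\delta^3,\qquad \|z^2B_y\|_2^2\le C\delta^4\int_0^\infty\frac{\xi^{1/3}\,d\xi}{(1+\nu\delta^2\xi^{4/3})^2}\le C\delta^2.$$
The first bound also holds for $B_t$.

**Assembly.** Set
$$\mathcal EM=P*M^{\delta^2}+B+\delta Q,\qquad Q=P_2*M^\delta-P_1*M_t^\delta.$$
The kernel identities and (B.3) give
$$\mathcal L\mathcal EM=\delta(\partial_t-z^2\partial_y)\big(B+P*(M^{\delta^2}-M^\delta)\big)+\delta^2(\partial_t-z^2\partial_y-\nu\delta\partial_y^2)Q.$$
In $L^1$, we have $M-M^\eta=O(\eta)$, $\partial_yM^\eta=O(1)$ and $\partial_y^2M^\eta=O(1/\eta)$, and likewise for $M_t$. Together with (B.2) and the bounds on $B$, these make the right side $O(\delta^2)$ in $\|\cdot\|_\Omega$. They also give the bound on $\|\mathcal EM\|_\Omega$.

The floor identities follow from the values of the transforms at $z=0$. At the inlet, only $B$ is nonzero. Finally, the transforms of $P_z$, $\partial_zP_1$ and $\partial_zP_2$ are bounded on $\operatorname{Re}p=1$, and $|\partial_zm_z|\le C|\xi|^{1/3}$. Mollification costs only powers of $1/\delta$, which proves the ceiling bound. ∎

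We also need the arrival delay. Put $D=I^1\Theta$, where for $y>0$
$$\Theta=\frac{y^{-1/3}}{9^{1/3}\Gamma(1/3)}\int_0^1e^{-rz^3/(9y)}\,(r(1-r))^{-2/3}\,dr.$$
Kummer's equation gives $\mathcal L_0\Theta=0$. The integral shows that $z\Theta(0+,z)=1$, $0\le\Theta\le Cy^{-1/3}$ and $|\Theta_z|\le Cz^2(y+z^3)^{-4/3}$. Thus, for $y>0$,
$$\mathcal L_0D=1,\qquad |D_z|\le Cz,\qquad D(y,0)=c_1y^{2/3}.$$
Extend $D$ by zero to $y<0$. Then $D^\delta$ vanishes at the inlet, has zero floor flux, and differs from $D$ by $O(\delta)$ in $L^1$ on the floor. Moreover,
$$\mathcal L(t-\delta D^\delta)=\delta(1-\rho_\delta*1_{y>0})+\delta^2(z^2\partial_y+\nu\delta\partial_y^2)D^\delta=O(\delta^2)\quad\text{in }\|\cdot\|_\Omega.\tag{B.6}$$

### B.3. Comparison with the PDE

Put $\tilde u=U+\delta V$, $\tilde a=a+\delta w_t$ and $M=\chi\mu\cdot(\tilde u-u_0)$. If (3) is not assumed, take $V=w=0$. Under (3), (3.3) gives $V_t=D_uG\,V+w_tG_1$. In either case,
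$$\tilde u_t=G(\tilde a,\tilde u)+O(\delta^2)\quad\text{uniformly.}$$
Lemma B.1 applies to both $M$ and $M_t$. Below, $C_1$ denotes a constant independent of κ, and we choose $\kappa\ge2C_1$. Errors on the floor are measured in $L^1$.

**Step 1: first order.** Let $E=A-A^*+\mathcal EM_t$. Then $\|E\|_\Omega\le C$ and $\|\mathcal LE\|_\Omega\le C\delta^2$. On Σ, $E=A-a+O(\delta)$. On the floor,
$$E_z=\chi\big(R(A,u)-R(a,U)\big)+O(\delta).$$
At each $y\in\Sigma$, Gronwall's inequality gives
$$\sup_t|u-U|+\int_0^T|R(A,u)-R(a,U)|\,dt\le C_1\int_0^T|A-a|\,dt.$$
Lemma A.1 therefore applies with $\varepsilon=C\delta$, and yields
$$\sup_t\|u-U\|_{L^1(\Sigma)}+\int_0^T\!\!\int_\Omega\varphi|E|\le C\delta.\tag{B.7}$$

**Step 2: second order in the time integral.** Assume (3). To pass through the initial layer, use the following primitive of $E$:
$$W=\int_0^tA\,ds-A^*(t-\delta D^\delta)+\mathcal EM.$$
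Since $A(0)=0$, the first term is annihilated by $\mathcal L$. Lemma B.1 and (B.6) give $\|\mathcal LW\|_\Omega\le C\delta^2$. Also $\|W(0)\|_\Omega\le C\delta$, because $M(0)=O(\delta)$ in $BV$.

On the floor, $W_z=\chi\mu\cdot(u-\tilde u)+O(\delta^2)$. Equations (3.2)–(3.3) give, on Σ,
$$W=\tilde W+O(\delta^2),\qquad \tilde W:=\int_0^t(A-a)\,ds-\delta w,\qquad \tilde W_t=A-\tilde a.$$
Put $Z=u-\tilde u-\tilde WG_1(\tilde u)$. Since $V(0)=w(0)G_1(u_0)$, we have $Z(0)=O(\delta^2)$. Furthermore,
$$Z_t=G(A,u)-G(A,\tilde u)-\tilde W\,\partial_tG_1(\tilde u)+O(\delta^2).$$
Hence $|Z_t|\le C_1(|Z|+|\tilde W|+\delta^2)$. At each $y$, Gronwall's inequality gives
$$\int_0^T|u-\tilde u|\,dt\le C_1\int_0^T|\tilde W|\,dt+C\delta^2.$$
Lemma A.1 applies to $W$ with $\varepsilon=C\delta^2$, and so
$$\int_0^T\|u-\tilde u\|_{L^1(\Sigma)}\,dt\le C\delta^2.\tag{B.8}$$

**Step 3: second order at each time.** Lemma B.1 for $M_t$ gives $E=A-\tilde a+O(\delta^2)$ on Σ. It also gives $E_z=\chi(R(A,u)-R(\tilde a,\tilde u))+O(\delta^2)$ on the floor.

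Apply Lemma A.1 to $tE$, which vanishes initially. Its source $\delta E+t\mathcal LE$ is $O(\delta^2)$ by (B.7). Its floor flux is bounded by $\chi(C_1t|A-\tilde a|+C|u-\tilde u|)+O(\delta^2)$. Using (B.8), we obtain
$$\int_0^T\!\!\int_\Sigma t|A-\tilde a|\le C\delta^2.$$
Integrating the equation for $t(u-\tilde u)$ now gives $t\|u-\tilde u\|_{L^1(\Sigma)}\le C\delta^2$. Together with (B.7),
$$\|u-\tilde u\|_{L^1(\Sigma)}\le\frac{C\delta^2}{t+\delta}.\tag{B.9}$$

### B.4. Passage to finitely many compartments

Identify nodal vectors with elements of the span of the $\ell_{ij}$. Gauss quadrature shows that the $L^2(\Sigma)$ norm is then $\|f\|^2=\sum\omega_j|f_{ij}|^2$. The matrix (3.4) represents $\Pi I^s$, where Π is the orthogonal projection onto this span.

Markov's inequality shows that $|\ell_{ij}|\ge1/2$ on an $x$-interval of length $1/(4n^2)$. Thus $\omega_j\ge cn^{-6}$, and
$$\max|f_{ij}|\le Cn^3\|f\|.\tag{B.10}$$

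For real $f$ supported in $(0,l)$, Plancherel's theorem gives $\langle f,I^{1/3}f\rangle=\cos(\pi/6)\|f\|_{\dot H^{-1/6}}^2$. By duality, $\|I^{1/3}f\|_{L^2(0,l)}\le C\|f\|_{\dot H^{-1/6}}$. Therefore $K_n=\Pi K$ satisfies $\langle f,K_nf\rangle\ge c_2\|K_nf\|^2$ on the span, with $c_2>0$ independent of $n$.

Let $q$ be diagonal with $-c_2/4\le q\le C$. If $(1+K_nq)x=f$, then
$$c_2\|f-x\|^2\le\langle qx,f-x\rangle\le C\|x\|\|f\|+\tfrac14c_2\|x\|^2.$$
Hence $\|(1+K_nq)^{-1}\|\le C$, uniformly in $n$.

Modify $G$ and $R$ outside a neighborhood of $[0,\bar A]\times\mathcal U$ so that they are smooth and globally Lipschitz, with $\partial_aR\ge-c_2/4$. A cutoff in $u$ and a smooth nondecreasing truncation of $a$ achieve this. The Jacobian of $a\mapsto a+K_nR(a,U)$ then has a uniformly bounded inverse. By Hadamard's global inverse theorem, this map is bijective, with a uniformly Lipschitz inverse. The modified compartment model thus has a global solution.

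Let $\mathcal J$ denote nodal interpolation, so that $\|\mathcal Jf\|\le\sqrt N\|f\|_\infty$. For $f\in\mathcal O$, Bernstein's approximation theorem gives $\|f-\mathcal Jf\|+\|f-\Pi f\|\le Ce^{-cn}$. Since $I^s$ preserves $\mathcal O$, also
$$\|\mathcal JI^sf-I_n^s\mathcal Jf\|\le Ce^{-cn}.$$
The nodal values of the solution of (3.2) therefore satisfy the compartment ODEs exactly, and the algebraic equation up to $Ce^{-cn}$. The inverse bound and Gronwall's inequality give errors at most $Ce^{-cn}$ in $a$ and $U$. By (B.10), the same holds at each node with a smaller $c$. The modification is thus inactive for $n\ge n_0$.

The compartment form of (3.3) is linear, and its algebraic part has the same matrix $1+K_n\partial_aR$. Its coefficients are bounded, and the exact nodal values satisfy it up to $Ce^{-cn}$. Gronwall's inequality gives the same error bound for $V$. Combining these bounds with (B.7)–(B.9) proves the theorem. ∎

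## Appendix C. Proof of Theorem 3.2

Put $m^*=|u^*|_1$. All constants in this appendix depend only on the geometry.

**Contraction of the kinetics.** Let $(a,u)$ and $(\tilde a,\tilde u)$ be two trajectories in the box of (4). We claim that, almost everywhere,
$$\frac d{dt}|u-\tilde u|_1\le\operatorname{sgn}(a-\tilde a)\big(R(a,u)-R(\tilde a,\tilde u)\big).\tag{C.1}$$
Let $s$ and $s_k$ be the signs of the differences $\Delta a$ and $\Delta u^k$. Averaging the Jacobian along a segment gives $\Delta G^k=q_k\Delta a+\sum_rH_{kr}\Delta u^r$. The left side of (C.1) minus the right side equals
$$\sum_k(s_k-s)q_k\Delta a+\sum_r\Delta u^r\Big(\sum_{k\ne r}(s_k-s_r)H_{kr}+(s_r-s)\sum_kH_{kr}\Big).$$
Each term is nonpositive by (4). The same proof works with positive parts and Heaviside functions.

Use this last version, and test the equation for $A(t)-A(t+\tau)$ with a regularized Heaviside function. It follows that
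$$\delta\int_\Omega\big(A(t)-A(t+\tau)\big)_++\int_\Sigma\sum_k\big(u^k(t)-u^k(t+\tau)\big)_+$$
is nonincreasing. It is zero initially, so $A$ and $u$ are nondecreasing in time. In particular, $R(A,u)\ge0$ and $\int_0^\infty R(A,u)\,dt\le m^*$.

The function $Z=\int_0^t(A^*-A)$ satisfies $\mathcal LZ=\delta A^*$, and $-Z_z\le m^*$ on the floor. Comparison with (A.1) gives
$$\int_0^\infty(A^*-A)\,dt\le C(A^*+m^*).\tag{C.2}$$

**The cell model.** Proceed by induction on $j$. Since $R(0,u)\le0\le R(A^*,u)$, the algebraic equation in (3.5) has a unique root $a_j\in[0,A^*]$. This root is Lipschitz and nondecreasing in $A_j$ and $U_j$. The ODE for $U_j$ is thus cooperative, has a nondecreasing input, and starts at the least point of its invariant box. Therefore $U_j$ and $a_j$ exist globally and are nondecreasing. The flux $r_j=\chi_jR(a_j,U_j)$ is nonnegative, with $\int_0^\infty r_j\le m^*$.

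Let $d_j=a_j-a_{j-1}$. Subtracting consecutive equations gives
$$\frac{n^{1/3}}{c_0}\Big(|d_j|-\sum_kb_k|d_{j-k}|\Big)\le-\operatorname{sgn}(d_j)(r_j-r_{j-1}).$$
If $\chi_j=\chi_{j-1}$, the integral of the right side over $(0,t)$ is nonpositive by (C.1). For the at most $2N$ other indices, it is at most $m^*$. Multiply by $e^{-j/n}$ and sum over $j$. Since $n(1-e^{-1/n})\ge1/2$, this yields
$$\int_0^\infty\mathcal V(t)\,dt\le Cm^*,\qquad \mathcal V(t):=\sum_{j\le nl+1}|d_j(t)|.\tag{C.3}$$
The reaction rates do not appear in this variation bound.

**Extension of the cells.** For $z>0$, the function
$$H(y,z)=\frac{z\,y^{-4/3}e^{-z^3/(9y)}}{9^{1/3}\Gamma(1/3)}$$
is a probability density in $y>0$, with Laplace transform $\mathcal A(p^{1/3}z)/c_0$. Put
$$H_k(z)=\int_0^\infty H(y,z)\,e^{-ny}\frac{(ny)^k}{k!}\,dy,\qquad \tilde a_j(t,z)=\sum_{k\ge0}H_k(z)\,a_{j-k}(t).$$
The generating function of the $H_k$ is this Laplace transform at $p=n(1-X)$. Consequently,
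$$\partial_z^2\tilde a_j=nz(\tilde a_j-\tilde a_{j-1}),\qquad \tilde a_j(t,0)=a_j,\qquad \partial_z\tilde a_j(t,0)=r_j.$$
The $H_k$ are probability weights, and $\sum_k|H_k'|\le\int|H_z|\,dy\le C/z$. Thus $\tilde a_j\in[0,A^*]$ is nondecreasing in $t$. For indices up to $nl+1$,
$$\sum_j|\tilde a_j-\tilde a_{j-1}|\le\mathcal V,\qquad A^*-\tilde a_j\le\mathcal V,\qquad |\partial_z\tilde a_j|\le C\mathcal V/z.\tag{C.4}$$

**Doubling of variables.** Let $\eta=\delta+n^{-1/2}$, and define a partition of unity by
$$\sigma_j(y)=\int_{j/n}^{(j+1)/n}\rho_\eta(y-y')\,dy'.$$
The function $\sigma_j$ has integral $1/n$ and is supported in $[j/n,\,j/n+2\eta]$.

Put $E_j=A-\tilde a_j$. Then
$$\operatorname{sgn}(E_j)\,\mathcal LE_j\le\delta\,\partial_t\tilde a_j+nz(|E_{j-1}|-|E_j|).$$
For each $j$, either $E_j=0$ at the inlet or $\sigma_j$ vanishes near it. Apply (A.3) with $\kappa=1$, $\psi=\varphi\sigma_j$ and $J\to|\cdot|$. Sum over $j$, integrate in time, and discard the nonnegative terms. This gives
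$$\int_0^t\!\!\int_{\rm floor}\theta\sum_j\sigma_j\operatorname{sgn}(E_j)\big(\chi R(A,u)-r_j\big)\le C(A^*+m^*)\delta+\int_0^t\!\!\int_\Omega\sum_j|E_j|\,\Lambda_j,\tag{C.5}$$
where
$$\Lambda_j=v\varphi\sigma_j'+nz\varphi(\sigma_{j+1}-\sigma_j)+\nu\delta^2(2\varphi_y\sigma_j'+\varphi\sigma_j'').$$
The first term on the right of (C.5) collects four contributions:

- the initial value, at most $C\delta A^*$;
- the source $\delta\partial_t\tilde a_j$, at most $C\delta A^*$;
- the $\varphi_{yy}$ term, at most $C\delta^2(A^*+m^*)$ by (C.2)–(C.4);
- the ceiling term, at most $Ce^{-1/\delta}m^*$.

With $\rho_\eta$ evaluated at $y-k/n$,
$$\sum_{j\ge k}\Lambda_j=z\varphi(\rho_\eta-n\sigma_k)-\delta z^2\varphi\rho_\eta+\nu\delta^2(2\varphi_y\rho_\eta+\varphi\rho_\eta').$$
This vanishes for large $|k|$. Its $L^1$ norm in $y$ is at most
$$C(1+z^2)e^{-z}\Big(\frac1{n\eta}+\delta+\frac{\delta^2}\eta\Big)\le C\eta(1+z^2)e^{-z}.$$
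Now sum by parts in $j$, using $\big||E_k|-|E_{k-1}|\big|\le|\tilde a_k-\tilde a_{k-1}|$. By (C.3)–(C.4), the last term of (C.5) is at most $Cm^*\eta$.

On the left of (C.5), apply (C.1) wherever $\chi(y)=\chi_j=1$. Terms with $\chi(y)\ne\chi_j$ occur only within distance $2\eta$ of a sensor edge, and contribute at most $Cm^*\eta$ in absolute value. Hence, for every $t$,
$$\int_\Sigma\sum_j\chi_j\sigma_j\,|u-U_j|_1\,dy\le C(A^*+m^*)\eta.$$
Finally, restrict $j$ to the cells of sensor $i$. Then $\bar u_i-\tilde U_i^n$ differs from $\int_{\Sigma_i}\sum_j\sigma_j(u-U_j)\,dy$ by edge terms of size $O(m^*\eta)$. This proves the theorem. ∎

## Appendix D. Proof of Proposition 3.3

**(a)** All variables in this part are physical. The assumptions give $|G(A,u)|\le C(|u-u_0|+A)$. Thus, up to time $t^*$, on the floor,
$$\chi|u-u_0|\le C\int_0^tA,\qquad -\gamma A_z\le C\int_0^tA.$$
Let $k_0=4\bar v/h$ and $b=y_1/(8k_0t^*)$. Define
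$$\Psi=A^*\exp\Big[C_1\gamma^{-1/3}t+\gamma^{-1/2}\Big(k_0t\sqrt{z^2+b^2}-y+\frac{y^2}{2l}\Big)+\tfrac13(1-\gamma^{-2/3}z)_+^3\Big].$$
Since $v\le k_0z$, we have $\Psi_t+v\Psi_y\ge C_1\gamma^{-1/3}\Psi$. Also $\gamma\Delta\Psi\le C\gamma^{-1/3}\Psi$, with $C$ independent of $C_1$. On the floor,
$$-\gamma\Psi_z=\gamma^{1/3}\Psi\ge C_1\int_0^t\Psi.$$
For small γ, we have $\Psi\ge A^*$ at the inlet, $\Psi_y=0$ at the outlet, and $\Psi_z\ge0$ on the ceiling.

Choose $C_1$ large. Testing with $(A-\Psi)_+$ and using the trace and Gronwall inequalities gives $A\le\Psi$. For $y\ge y_1$ and $z\le b$, therefore,
$$A\le C\exp\big(C\gamma^{-1/3}-\tfrac14y_1\gamma^{-1/2}\big).$$
Since $h_0\to0$, this proves the first assertion.

The inner-compartment equation of [1] is
$$h_0\bar a_i'+R(\bar a_i,\bar u_i)=\frac\gamma{h_0}(\alpha^{i-1}A^*-\bar a_i)+O(\gamma^{4/3}).$$
Integrate it over any fixed interval. The left side is exponentially small, while the right side is at least $c\gamma^{2/3}$. This is a contradiction.

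**(b)** These kinetics satisfy (4) with $u^*=A^*$. Inverting the generating function in (3.5) gives $a=A^*-\tilde K_nr$. Here $\tilde K_n$ is discrete convolution with the coefficients of $c_0n^{-1/3}(1-X)^{-1/3}$, which are comparable to $n^{-1/3}(j+1)^{-2/3}$.

Take the Laplace transform in time at $s\in(0,1]$, and put $\vartheta=ks/(k+s)\in[s/2,s]$. For small $s$, uniformly in $n$ and $k\ge1$,
$$s\hat U_j=\frac{kA^*}{k+s}\big(1-\vartheta(\tilde K_n\chi)_j+O(s^2)\big).$$
The mean of $\tilde K_n\chi$ on the second sensor exceeds its mean on the first by the wake of the first sensor. This excess is bounded below independently of $n$. Fixing a small $s$ gives $\sup_t|\tilde U_1^n-\tilde U_2^n|\ge c_3A^*$ with $c_3>0$. Let $n\to\infty$ in Theorem 3.2 to obtain
$$\sup_t|\bar u_1-\bar u_2|\ge(c_3-C\delta)A^*.$$

In (3.1), by linearity, the second response is α times the first, delayed by $8\delta^2$. Both variables of the first block are nondecreasing and lie in $[0,A^*]$. Adding its two equations shows that the first response has slope at most $A^*/\beta$. The two model responses therefore differ by $O(\delta^2A^*)$ at all times. For small δ, at least one of them has error at least $c_3A^*/4$. ∎
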